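\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\hu}{\widehat{u}_n}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Necessary and sufficient conditions for asymptotic normality of the minimum cumulative Kullback-Leibler divergence estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the minimum cumulative Kullback-Leibler divergence estimator has the normal limit found by Mehrali and Asadi. The square root of the survival function is assumed differentiable in $L^2$ at the true parameter only, with a bound on the remainder in the tails which is shown to be sharp. In identifiable models of this kind, the normal limit holds if and only if the sandwich variance is finite and a truncated log ratio of survival functions is negligible. We also find the form of the limit laws when the last condition fails, obtain stable limits when the variance is infinite, and prove consistency without any smoothness.
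\end{abstract}

\section{Introduction}

For probability densities $f$ and $g$, the Kullback-Leibler ($KL$) divergence is
\[
D(f\|g)=\int f(x)\log\frac{f(x)}{g(x)}\,dx .
\]
\cite{Beran} and \cite{BL} studied estimators which minimize a divergence of this type between a density estimate and a parametric model. Density estimation can be avoided by comparing survival functions. For nonnegative data with empirical survival function $\bar F_n$, \cite{Liu} proposed to minimize the cumulative $KL$ divergence
\[
CKL(\bar F_n\|\bar F_\theta)=\int_0^\infty\Big\{\bar F_n\log\frac{\bar F_n}{\bar F_\theta}-\bar F_n+\bar F_\theta\Big\}dx
\]
over $\theta\in\Theta\subset\R^k$. The minimizer $\hth$ is called the $MCKLE$. \cite{Yari} applied it to the Weibull model.

\cite{MA} extended the $MCKLE$ to the real line and showed that it solves an unbiased estimating equation. From the general theory in \citet[chapter 5]{Shao} they deduced consistency and
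\begin{equation}\label{normal}
\sqrt n(\hth-\theta_0)\dto N_k(0,B^{-1}AB^{-1}),
\end{equation}
with matrices $A$ and $B$ recalled below; see Theorems 6--8 of their arXiv version. Their consistency theorem assumes a bounded estimating function, and their derivation of \eqref{normal} differentiates twice under the integral sign. Recently, \cite{OZ} proved an analogue of \eqref{normal} for multivariate cumulative power divergences, with a finite integrating measure and three dominated derivatives. Their theorems concern positive powers and leave out the $KL$ case. All these conditions are sufficient ones, and we know of no earlier converse.

The aim here is to characterize \eqref{normal}. We consider i.i.d.\ real observations from a correctly specified model which is differentiable, in an $L^2$ sense, at the single point $\theta_0$. The support may depend on the parameter. Our main result, Theorem \ref{main}, says that \eqref{normal} then holds if and only if $A$ is finite and an explicit nonrandom condition (T) is satisfied. Condition (T) follows from the usual smoothness assumptions, but it fails in some generalized Pareto models in which both $A$ and $B$ are finite. To prove necessity, we show that every limit law is the image of a normal law under an independent random proximal map. An inequality for a negative moment then shows that such a map cannot preserve the normal law unless it is the identity.

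Several ideas come from earlier work. The expansion of a log ratio through square roots is due to \cite{LeCam}. \cite{Pollard} used differentiability in norm at one point for estimators which minimize a norm. The integral in (T) is a truncated, cumulative version of the one by which \cite{Kaji} characterized Hellinger bounds on the $KL$ divergence; see also \cite{WS}. Limits which minimize a quadratic under a nonrandom constraint or penalty appear in \cite{Geyer} and \cite{KF}, and the envelope that we use is that of \cite{Moreau}.

Section \ref{S2} defines the estimator with a general weight and gives some bounds for empirical tails. Section \ref{S3} treats consistency, linearization at an arbitrary rate and asymptotic normality, with examples. There we also show that our smoothness condition is sharp, and we discuss confidence regions and tests.

\section{A weighted form of the $MCKLE$}\label{S2}

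Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F=F_{\theta_0}$. Put $C_t=(-\infty,t]$ for $t<0$ and $C_t=(t,\infty)$ for $t\ge0$, and let
\[
S_\theta(t)=P_\theta(C_t),\qquad S=S_{\theta_0},\qquad S_n(t)=\frac1n\sum_{i=1}^nI_{C_t}(X_i).
\]
Fix a $\sigma$-finite Borel measure $\mu$ on $\R$ such that $\int S\,d\mu>0$ and $\int S_\theta\,d\mu<\infty$ for all $\theta$. We use the convention $0\cdot\infty=0$.

\begin{definition}
Let $CKL(S_n\|S_\theta)=\int\{S_n\log(S_n/S_\theta)-S_n+S_\theta\}d\mu$, and let
\[
g_n(\theta)=\int(S_\theta-S_n\log S_\theta)\,d\mu
\]
be the part which involves $\theta$. An $MCKLE$ is any estimator with $g_n(\hth)\le\inf_\Theta g_n+o_P(1/n)$.
\end{definition}

For Lebesgue measure, $\int S_\theta\,d\mu=E_\theta|X|$ and $g_n$ is exactly the criterion of \cite{MA}. This is the main case of interest. Weighted cumulative divergences have been considered by \cite{CP} and \cite{OZ}.

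Let $d\nu=S\,d\mu$, a finite measure, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Almost surely $S_n=0$ on $\{S=0\}$. On $\{S>0\}$ put $W_n=S_n/S$, and define
\[
\overline W_n=\sup_t W_n(t),\qquad \chi_n=\|W_n-1\|_\nu,\qquad m(x)=\int\min(1,xS)\,d\mu .
\]
The function $m$ increases to $\mu(S>0)$, and $m(x)/x$ decreases to $0$. For Lebesgue measure, $m(n)$ has the order of $E\max_{i\le n}|X_i|$.

\begin{lemma}\label{emp}
\begin{enumerate}
\item[(i)] $\overline W_n=O_P(1)$, and $g_n(\theta_0)<\infty$ almost surely.
\item[(ii)] $\chi_n^2=O_P(m(n)/n)$, and $\int_{S\ge s}(W_n-1)^2d\nu=O_P(1/n)$ for each $s>0$.
\item[(iii)] For $\eps>0$, $P(S_n=0\text{ on }\{S<\eps/n\})\ge1-2\eps$.
\item[(iv)] For $\eps>0$ there is $K$ with $\liminf_nP(W_n\ge1/K\text{ on }\{S\ge\eps/n\})>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform on $(0,1)$, and let
\[
G_n^-(s)=n^{-1}\#\{i:U_i\le s\},\qquad G_n^+(s)=n^{-1}\#\{i:1-U_i<s\}.
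\]
Then $S_n=G_n^-(S)$ on $t<0$ and $S_n=G_n^+(S)$ on $t\ge0$. This gives (iii) by a union bound. The identity $P(\sup_sG_n^\pm(s)/s>K)=1/K$, $K\ge1$, of \cite{Daniels} gives $\overline W_n=O_P(1)$. Almost surely $\mu(S_n>0)\le n\int S_nd\mu<\infty$, and $S\ge1/(n\overline W_n)$ on $\{S_n>0\}$. So $g_n(\theta_0)$ is finite.

The second claim of (ii) follows from $E(S_n-S)^2\le S/n$ and $\mu(S\ge s)<\infty$. For the first, use $E(\sqrt{S_n}-\sqrt S)^2\le\min(1/n,2S)$ and
\[
\chi_n^2\le\big(1+\overline W_n^{1/2}\big)^2\int(\sqrt{S_n}-\sqrt S)^2d\mu .
\]

For (iv), Chebyshev's inequality gives $P(G_n^\pm(s)<s/2)\le4/(ns)$. Apply this at the points $s=2^jK/n\le1$, $j\ge0$. Outside an event of probability at most $16/K$, both $G_n^\pm(s)\ge s/4$ on $[K/n,1]$. With probability tending to $(1-e^{-\eps})^2$, both $G_n^\pm(\eps/n)\ge1/n$, and then $G_n^\pm(s)\ge s/K$ on $[\eps/n,K/n]$. It suffices to take $K>16(1-e^{-\eps})^{-2}$.
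\end{proof}

\section{Asymptotic properties of the estimator}\label{S3}

Let $H^2(\theta)=\int(\sqrt{S_\theta}-\sqrt S)^2d\mu$, and put $r_h=(S_{\theta_0+h}/S)^{1/2}-1$ on $\{S>0\}$. We use the following conditions.
\begin{enumerate}
\item[(C0)] $\inf_{|\theta-\theta_0|\ge\delta}H(\theta)>0$ for every $\delta>0$.
\item[(C1)] The point $\theta_0$ is interior to $\Theta$. There is $\eta\in L^2(\nu)^k$ such that $B=\int\eta\eta^Td\nu$ is nonsingular and, with $e_h=r_h-\frac12h^T\eta$,
\[
\int e_h^2\,d\nu+\int_{S=0}S_{\theta_0+h}\,d\mu=o(|h|^2).
\]
\item[(C2)] $\Gamma=0$, where
\[
\Gamma=\lim_{s\downarrow0}\limsup_{h\to0}\frac1{|h|^2}\min\Big\{\int_{S<s}|e_h|\,d\nu,\ \ m(|h|^{-2})\int_{S<s}e_h^2\,d\nu\Big\}.
\]
\end{enumerate}
Condition (C0) is identifiability. It follows from (C1) if $\Theta$ is replaced by a small ball about $\theta_0$. Condition (C1) says that $\sqrt{S_\theta}$ is differentiable in $L^2(\mu)$ at $\theta_0$. Condition (C2) follows from (C1) if $\mu(S>0)<\infty$, which for Lebesgue measure means that $F$ has bounded support. It also holds whenever $\|e_h\|_\nu=O(|h|^2)$, because $m(x)/x\to0$.

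Set $\eta=0$ on $\{S=0\}$ and define
\[
\xi(x)=\int\{I_{C_t}(x)-S(t)\}\eta(t)\,\mu(dt),\qquad \Delta_n=\frac1n\sum_{i=1}^n\xi(X_i)=\int(W_n-1)\eta\,d\nu .
\]
The vector $\xi(X)$ is integrable with mean zero. We say that $A=E[\xi(X)\xi(X)^T]$ is finite if $E|\xi(X)|^2<\infty$. In smooth models $\eta=\partial_\theta\log S_\theta$ at $\theta_0$, and $A$ and $B$ are the matrices of \cite{MA}.

The decisive quantity is
\[
b(h,s)=\int_{S\ge s}\ell_h\,d\nu\in[0,\infty],\qquad\text{where}\quad \ell_h=\log^+\frac{S}{4S_{\theta_0+h}}
\]
and $\ell_h=0$ on $\{S=0\}$. It measures how far a nearby member of the model understates tail probabilities of size at least $s$. Our condition is
\begin{equation}\tag{T}
\lim_{n\to\infty}\ n\inf_{|v-u|<\eps}b\Big(\frac v{\sqrt n},\frac\eps n\Big)=0\qquad\text{for all }u\in\R^k,\ \eps>0 .
\end{equation}
More generally, for $\tau_n\to0$ with $\tau_n\ge n^{-1/2}$, we say that (T) holds \emph{at rate} $\tau_n$ if
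\[
\tau_n^{-2}\inf_{|v-u|<\eps}b(\tau_nv,\eps/n)\to0\qquad\text{for all }u\in\R^k,\ \eps>0 .
\]
If $b(h,0)=o(|h|^2)$, then (T) holds at every rate. Below we write $\rho(r)=2r-2\log(1+r)\ge0$.

\begin{remark}
The usual smoothness assumptions imply (C1), (C2) and (T). Suppose that $\theta_0$ is interior, that $B$ is finite and nonsingular, and that for some $J\in L^1(\nu)$
\[
|\log(S_{\theta_0+h}/S)-h^T\eta|\le|h|^2J,\qquad CKL(S\|S_{\theta_0+h})=\tfrac12h^TBh+o(|h|^2).
\]
This is what two dominated derivatives provide. We have $CKL(S\|S_{\theta_0+h})=H^2(\theta_0+h)+\int\rho(r_h)d\nu$. Let $h\to0$ with $h/|h|\to a$. Both $r_h^2/|h|^2$ and $\rho(r_h)/|h|^2$ tend to $(a^T\eta)^2/4$ almost everywhere. By the lemmas of Fatou and Scheff\'e they converge in $L^1(\nu)$, and the part of $H^2$ on $\{S=0\}$ is $o(|h|^2)$. This gives (C1). Then (C2) follows from $2|e_h|\le\rho(r_h)+|h|^2J$, and $b(h,0)=o(|h|^2)$ follows from $\ell_h\le3\rho(r_h)I(r_h<-1/2)$.
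\end{remark}

\subsection{Consistency and linearization of the $MCKLE$}

Consistency needs no smoothness, boundedness or compactness. The proof combines Lemma \ref{emp} with the triangle inequality argument familiar from minimum distance estimation.

\begin{theorem}\label{cons}
In every model, $H^2(\hth)=O_P(m(n)/n)=o_P(1)$. Hence (C0) implies $\hth\pto\theta_0$.
\end{theorem}

\begin{proof}
The inequalities $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\le(x-y)^2/y$ give
\[
\int\big(\sqrt{S_n}-\sqrt{S_{\hth}}\big)^2d\mu\le CKL(S_n\|S_{\hth})\le CKL(S_n\|S)+o_P(1/n)\le\chi_n^2+o_P(1/n),
\]
and also $\int(\sqrt{S_n}-\sqrt S)^2d\mu\le\chi_n^2$. Now use Lemma \ref{emp}(ii).
\end{proof}

Near $\theta_0$ the criterion is a quadratic plus the nonnegative random penalty $L_n(h)=\int W_n\ell_h\,d\nu$.

\begin{lemma}\label{exp}
Assume (C1) and let $\delta_n\to0$. Uniformly in $|h|\le\delta_n$,
\begin{equation}\label{expansion}
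g_n(\theta_0+h)-g_n(\theta_0)=\tfrac12h^TBh-h^T\Delta_n+L_n(h)-2\int(W_n-1)e_h\,d\nu+o_P(1)|h|^2 .
\end{equation}
If (C2) also holds, the last integral is $o_P(1)(|h|^2+1/n)$, uniformly in $|h|\le\delta_n$.
\end{lemma}

\begin{proof}
Since $S_{\theta_0+h}=(1+r_h)^2S$ on $\{S>0\}$,
\[
g_n(\theta_0+h)-g_n(\theta_0)=H^2(\theta_0+h)-2\int(W_n-1)r_h\,d\nu+\int W_n\rho(r_h)\,d\nu .
\]
The first term is $\frac14h^TBh+o(|h|^2)$. The second is $-h^T\Delta_n-2\int(W_n-1)e_hd\nu$. In the third, write $\rho(r_h)=\ell_h+\rho_0(r_h)$, where $\rho_0(r)=2r-2\log\max(1+r,1/2)$. The ratio $\rho_0(r)/r^2$ is bounded on $[-1,\infty)$ and tends to $1$ at $0$. If $h\to0$ with $h/|h|\to a$, then $r_h/|h|\to a^T\eta/2$ in $L^2(\nu)$ and $r_h\to0$ in measure. Therefore
\[
\int\big|\rho_0(r_h)-\tfrac14(h^T\eta)^2\big|\,d\nu=o(|h|^2).
\]
Also $E\int|W_n-1||\eta|^2d\nu\to0$ by dominated convergence. Together with Lemma \ref{emp}(i), these facts give $\int W_n\rho_0(r_h)d\nu=\frac14h^TBh+o_P(1)|h|^2$. This proves \eqref{expansion}.

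Assume (C2) and fix $\eps>0$. Choose $s$ so that the minimum in (C2) is at most $\eps|h|^2$ for all small $h$. By Lemma \ref{emp}(ii) and the Cauchy-Schwarz inequality, the set $\{S\ge s\}$ contributes $O_P(n^{-1/2})\,o(|h|)$ to $\int(W_n-1)e_hd\nu$. If the first entry of the minimum is the smaller, $\{S<s\}$ contributes at most $(1+\overline W_n)\eps|h|^2$ in absolute value. Otherwise it contributes at most
\[
\frac{\chi_n\sqrt\eps\,|h|}{m(|h|^{-2})^{1/2}}\le\Big(\frac{n\chi_n^2}{m(n)}\Big)^{1/2}\sqrt\eps\,\max\big(|h|/\sqrt n,\ |h|^2\big),
\]
because $m(n)/m(|h|^{-2})\le\max(1,n|h|^2)$. The random factors in these two bounds are $O_P(1)$ and depend on neither $h$ nor $\eps$. As $\eps$ is arbitrary, the claim follows.
\end{proof}

From now on $\langle u,v\rangle=u^TBv$ and $\|u\|^2=u^TBu$. For $\tau_n\to0$ with $\tau_n\ge n^{-1/2}$, put
\[
\hu=\frac{\hth-\theta_0}{\tau_n},\qquad Z_n=\frac{B^{-1}\Delta_n}{\tau_n},\qquad\Lambda_n(v)=\frac{L_n(\tau_nv)}{\tau_n^2},
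\]
with $\Lambda_n(v)=\infty$ if $\theta_0+\tau_nv\notin\Theta$. Note that $\Lambda_n\ge0$ and $\Lambda_n(0)=0$.

Assume (C0)--(C2). By Theorem \ref{cons} we can choose $\delta_n\to0$ with $\delta_n/\tau_n\to\infty$ and $P(|\hth-\theta_0|\le\delta_n)\to1$. By Lemma \ref{exp} there are $\zeta_n=o_P(1)$ such that, with probability tending to one, for all $|v|\le\delta_n/\tau_n$,
\begin{equation}\label{basic}
\tfrac12\|\hu-Z_n\|^2+\Lambda_n(\hu)\le\tfrac12\|v-Z_n\|^2+\Lambda_n(v)+\zeta_n(1+\|\hu\|^2+\|v\|^2).
\end{equation}
Taking $v=0$ on the event $\zeta_n\le1/8$, we get
\begin{equation}\label{tight}
P(\|\hu\|\le1+4\|Z_n\|)\to1 .
\end{equation}

The next theorem transfers every limit theorem for the sample mean $\Delta_n$ at rate $\tau_n$ to the $MCKLE$. It does not assume that $A$ is finite.

\begin{theorem}\label{lin}
Assume (C0)--(C2), and let (T) hold at rate $\tau_n$. If either $\Delta_n$ or $\hth-\theta_0$ is $O_P(\tau_n)$, then
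\[
\hth-\theta_0=B^{-1}\Delta_n+o_P(\tau_n).
\]
\end{theorem}

\begin{proof}
For fixed $u$, a diagonal argument gives nonrandom $v_n\to u$ and $\eps_n\to0$ with $\tau_n^{-2}b(\tau_nv_n,\eps_n/n)\to0$. Since $EW_n=1$, Markov's inequality and Lemma \ref{emp}(iii) give $\Lambda_n(v_n)\pto0$. Now let $Y_n$ be any tight sequence of random vectors. Round $Y_n$ to a finite grid, and let the grid grow and become finer sufficiently slowly. We obtain random $v_n$ with $v_n-Y_n\pto0$ and $\Lambda_n(v_n)\pto0$.

If $Z_n$ is tight, so is $\hu$ by \eqref{tight}. Then \eqref{basic} with $Y_n=Z_n$ and $v=v_n$ gives $\hu-Z_n\pto0$.

Suppose that $\hu$ is tight, and put $d_n=\|Z_n-\hu\|$. Take $Y_n=\hu+(Z_n-\hu)/\max(1,d_n)$. On $\{d_n\ge1,\ \|v_n-Y_n\|\le1/2\}$ we have $\|v_n-Z_n\|\le d_n-1/2$, and \eqref{basic} gives
\[
\tfrac38\le\tfrac12d_n^2-\tfrac12(d_n-\tfrac12)^2\le o_P(1).
\]
Hence $P(d_n\ge1)\to0$. So $Z_n$ is tight, and the first case applies.
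\end{proof}

\subsection{Asymptotic normality of the $MCKLE$}

We now take $\tau_n=n^{-1/2}$. We first check that the normal law in \eqref{normal} is never degenerate.

\begin{lemma}\label{nonsing}
Under (C1), if $A$ is finite, it is nonsingular.
\end{lemma}

\begin{proof}
Suppose that $a^T\xi(X)=0$ almost surely. Put $f(t)=a^T\eta(t)$ for $t\ge0$ and $f(t)=-a^T\eta(t)$ for $t<0$. For almost all $0<v<v'<1$,
\[
0=a^T\xi(F^{-1}(v'))-a^T\xi(F^{-1}(v))=\int_{v\le F<v'}f\,d\mu .
\]
Thus the image of $f\,d\mu$ under $F$ vanishes on $(0,1)$.

By (C1), $(F_{\theta_0+\tau a}-F)/\tau\to-fS$ in $L^1(\mu)$ as $\tau\to0$. On an interval where $F$ is constant, these quotients are nondecreasing in $t$ for $\tau>0$ and nonincreasing for $\tau<0$. So $fS$ is almost everywhere constant there. On $\{F=0\}$ and $\{F=1\}$ the quotients have opposite signs for the two signs of $\tau$, so $fS=0$ there. Hence $fS=q(F)$ almost everywhere, for a Borel function $q$ with $q(0)=q(1)=0$. By truncation of $q$ and monotone convergence, $a^TBa=\int q(F)f\,d\mu=0$. Therefore $a=0$.
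\end{proof}

Let $\mathcal M$ be the set of functions $M$ on $\R^k$ such that
\[
0\le M(z)\le\tfrac12\|z\|^2\qquad\text{and}\qquad\tfrac12\|z\|^2-M(z)\text{ is convex}.
\]
It is compact and metrizable under locally uniform convergence. Its members are locally Lipschitz and almost everywhere differentiable. We write $\nabla M$ for the gradient with respect to $\langle\cdot,\cdot\rangle$. Define
\[
M_n(z)=\inf_v\big\{\tfrac12\|v-z\|^2+\Lambda_n(v)\big\},\qquad D_n=2n\{g_n(\theta_0)-g_n(\hth)\}.
\]
Then $M_n\in\mathcal M$, since $\Lambda_n\ge0$, $\Lambda_n(0)=0$, and $\frac12\|z\|^2-M_n(z)$ is a supremum of affine functions. On each of the boxes determined by the signs of the $X_i$, $M_n(z)$ is monotone in every $U_i$. So it is a Lebesgue measurable function of $(U_1,\dots,U_n)$.

The following theorem gives the form of all limit laws, whether or not (T) holds.

\begin{theorem}\label{limits}
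Assume (C0)--(C2), and let $A$ be finite. Then
\begin{equation}\label{Dn}
D_n=\|Z_n\|^2-2M_n(Z_n)+o_P(1).
\end{equation}
Every subsequence has a further subsequence along which
\[
(M_n,Z_n,\hu)\dto(M,\ Z,\ Z-\nabla M(Z)),
\]
where $Z\sim N_k(0,B^{-1}AB^{-1})$ and $M$ is a random element of $\mathcal M$ independent of $Z$.
\end{theorem}

\begin{proof}
By the central limit theorem, \eqref{tight} and the compactness of $\mathcal M$, the triple is tight. Let $(M,Z,\widehat u)$ be a subsequential limit.

To prove independence, take two independent uniform samples $(U_i')$ and $(U_i'')$, and let $d=n^{-1/4}<1/2$. Put $U_i=U_i'$ if $U_i'\notin[d,1-d]$, and $U_i=d+(1-2d)U_i''$ otherwise. The $U_i$ again form a uniform sample. We mark with primes the quantities computed from the other two samples. On $\{S<d\}$ we have $S_n=S_n'$. On $\{S\ge d\}$ both $S_n$ and $S_n'$ equal $S+O_P(n^{-1/2})$ uniformly, so their ratio tends to one uniformly in probability. Thus $(1-\eps_n)\Lambda_n'\le\Lambda_n\le(1+\eps_n)\Lambda_n'$ with $\eps_n\pto0$, and the same inequalities hold for $M_n$ and $M_n'$. Next, $U_1$ and $U_1''$ are both uniform and $U_1-U_1''\pto0$. Approximating $\Xi=\xi\circ F^{-1}$ in $L^2(0,1)$ by continuous functions, we get $E|\Xi(U_1)-\Xi(U_1'')|^2\to0$. Hence $Z_n-Z_n''\pto0$. Since $M_n'$ and $Z_n''$ are independent, so are $M$ and $Z$.

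The infimum defining $M_n(z)$ may be restricted to $\|v\|\le2\|z\|$. So \eqref{basic} gives
\[
\tfrac12\|\hu-Z_n\|^2+\Lambda_n(\hu)=M_n(Z_n)+o_P(1).
\]
With Lemma \ref{exp}, this proves \eqref{Dn}. Using $v=\hu$ in the definition of $M_n(Z_n+w)$, we also get
\[
M_n(Z_n+w)\le M_n(Z_n)+\langle w,Z_n-\hu\rangle+\tfrac12\|w\|^2+o_P(1).
\]
In the limit, almost surely $M(Z+w)\le M(Z)+\langle w,Z-\widehat u\rangle+\frac12\|w\|^2$ for all rational $w$, and hence for all $w$. By independence and Lemma \ref{nonsing}, $M$ is almost surely differentiable at $Z$. Therefore $\nabla M(Z)=Z-\widehat u$.
\end{proof}

It remains to decide whether $Z-\nabla M(Z)$ can have the law of $Z$ when $M\ne0$. For nonrandom $M$, the uniqueness of monotone transport maps \citep{McCann} excludes this. For random $M$ the distortions might cancel on average. The next lemma shows that they cannot, because every nonzero $M$ raises the same moment.

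\begin{lemma}\label{rigid}
Let $Z$ be a centered nondegenerate normal vector in $\R^k$, and let $p=k-\frac12$. Then $E\|Z\|^{-p}<\infty$, and for every nonzero $M\in\mathcal M$,
\[
E\|Z-\nabla M(Z)\|^{-p}>E\|Z\|^{-p}.
\]
\end{lemma}

\begin{proof}
The moment is finite because $p<k$. Choose coordinates in which $\|\cdot\|$ is Euclidean, and let $\gamma$ be the density of $Z$. At a point of differentiability, the convexity in the definition of $\mathcal M$ gives
\[
0\le M(z+w)\le M(z)+\langle\nabla M(z),w\rangle+\tfrac12\|w\|^2 .
\]
Taking $w=-\nabla M(z)$ yields $\|\nabla M\|^2\le2M$. In polar coordinates $z=r\omega$, it follows that
\[
\frac{\|z-\nabla M(z)\|^2}{r^2}\le1-\frac{2\partial_rM}{r}+\frac{2M}{r^2}=1-2\,\partial_r\Big(\frac Mr\Big),
\]
and that $|\partial_r(M/r)|\le3/2$. Since $x^{-p/2}\ge1+\frac p2(1-x)$ for $x\ge0$,
\[
\|z-\nabla M(z)\|^{-p}-r^{-p}\ge p\,r^{-p}\,\partial_r(M/r).
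\]
Put $q_\omega(r)=r^{k-1-p}\gamma(r\omega)=r^{-1/2}\gamma(r\omega)$, so that $q_\omega'<0$ on $(0,\infty)$. We integrate the last inequality against $\gamma$, and then integrate by parts in $r$. The boundary terms vanish because $0\le M/r\le r/2$. Thus
\[
E\|Z-\nabla M(Z)\|^{-p}-E\|Z\|^{-p}\ge p\int_{\|\omega\|=1}\int_0^\infty\frac{M(r\omega)}r\,\{-q_\omega'(r)\}\,dr\,d\omega .
\]
The right side is positive, since $M$ is continuous, nonnegative and not identically zero.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (C0)--(C2), and let $\hth$ be any $MCKLE$. If $A$ is finite and $Z\sim N_k(0,B^{-1}AB^{-1})$, then $\hth-\theta_0=O_P(n^{-1/2})$ and the following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition (T) holds.
\item[(b)] $\sqrt n(\hth-\theta_0)=n^{-1/2}\sum_{i=1}^nB^{-1}\xi(X_i)+o_P(1)$.
\item[(c)] $\sqrt n(\hth-\theta_0)\dto Z$.
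\item[(d)] $D_n\dto Z^TBZ$.
\end{enumerate}
If $A$ is not finite and (T) holds, then $\sqrt n(\hth-\theta_0)$ is not bounded in probability.
\end{theorem}

\begin{proof}
Let $A$ be finite. The rate follows from \eqref{tight}. Theorem \ref{lin} shows that (a) implies (b), and (b) implies (c) by the central limit theorem. Consider the further statement
\begin{enumerate}
\item[(e)] $M_n\pto0$ in $\mathcal M$.
\end{enumerate}
It holds if and only if $M=0$ almost surely for every limit in Theorem \ref{limits}.

Under (c), each such limit satisfies $E\|Z-\nabla M(Z)\|^{-p}=E\|Z\|^{-p}$. Conditioning on $M$ and applying Lemma \ref{rigid} gives $M=0$ almost surely. So (c) implies (e). By \eqref{Dn}, (e) implies (d). Conversely, under (d), $\|Z\|^2-2M(Z)$ has the law of $\|Z\|^2$, so $EM(Z)=0$. As $Z$ is independent of $M$ and has a positive density, (e) follows.

To see that (e) implies (a), fix $u$ and $\eps$. Let $\lambda$ be the least eigenvalue of $B$. On the event in Lemma \ref{emp}(iv),
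\[
M_n(u)\ge\min\Big\{\frac{\lambda\eps^2}2,\ \frac nK\inf_{|v-u|<\eps}b\Big(\frac v{\sqrt n},\frac\eps n\Big)\Big\}.
\]
The right side is nonrandom, and the probability of the event is bounded away from zero for large $n$. So (e) forces the right side to tend to zero, which is (T).

Finally, suppose that (T) holds and $\sqrt n(\hth-\theta_0)$ is tight. By Theorem \ref{lin}, $\sqrt n\Delta_n$ is tight. We finish with the classical converse of the central limit theorem. Let $\varphi$ be the characteristic function of a coordinate of $\xi(X)$, and let $\widetilde\xi$ be its symmetrization. Tightness gives $t>0$ with $|\varphi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Then $nE\{1-\cos(t\widetilde\xi/\sqrt n)\}\le\log2$, and Fatou's lemma gives $E\widetilde\xi^2<\infty$. Hence $A$ is finite.
\end{proof}

With a finite weight, Le Cam's condition at one point is enough. No moment, Lipschitz or entropy condition is needed.

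\begin{corollary}
Let $\mu$ be finite and positive on every open interval. Suppose that the model is differentiable in quadratic mean at the interior point $\theta_0$, with nonsingular Fisher information. Suppose also that weak convergence of $F_{\theta_j}$ to $F$ implies $\theta_j\to\theta_0$. Then $A$ is finite and (a)--(d) hold.
\end{corollary}

\begin{proof}
If $H(\theta_j)\to0$, a subsequence of $F_{\theta_j}$ converges to $F$ on a dense set. This gives (C0). Let $f_\theta$ be the densities and $\dot l$ the score, so that $\sqrt{f_{\theta_0+h}}=(1+\frac12h^T\dot l)\sqrt{f_{\theta_0}}+o(|h|)$ in $L^2$. Now $\sqrt{S_\theta(t)}$ is the $L^2$ norm of $I_{C_t}\sqrt{f_\theta}$. Hence it is differentiable at $\theta_0$ for each $t$, with uniformly bounded difference quotients. Dominated convergence gives the expansion in (C1), with $\eta(t)=E[\dot l(X)\mid X\in C_t]$. If $a^TBa=0$, the right continuous function $E[a^T\dot l(X)I(X\le t)]$ vanishes on a dense set. So $a^T\dot l(X)=0$ and $a=0$. Condition (C2) holds because $\mu$ is finite, and $E|\xi(X)|^2\le\mu(\R)\int|\eta|^2d\nu$ by the Cauchy-Schwarz inequality.

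If $\ell_h(t)>0$, then
\[
\tfrac12\sqrt{S(t)}\le\sqrt{S(t)}-\sqrt{S_{\theta_0+h}(t)}\le\tfrac12|h|\,\big\{E[|\dot l(X)|^2I_{C_t}(X)]\big\}^{1/2}+o(|h|).
\]
This first gives $S(t)=O(|h|^2)$, and then $S(t)=o(|h|^2)$, uniformly in such $t$. So $b(u/\sqrt n,\eps/n)=0$ for large $n$, and (T) holds.
\end{proof}

In the next two examples $\mu$ is Lebesgue measure.

\begin{example}
Consider the generalized Pareto model $\bar F_\theta(x)=(1-x/\theta)_+^a$, $x\ge0$, with known $a>1$ and $\theta_0=1$. Condition (C0) is clear. The function $(1-t)_+^{a/2}$ is absolutely continuous with derivative in $L^2(0,\infty)$, so (C1) holds with $\eta(t)=at/(1-t)$. Condition (C2) holds because the support is bounded. Up to a constant $\xi(x)=-a\log(1-x)-ax$, and
\[
A=\frac{5a+2}{(a+1)^2(a+2)},\qquad B=\frac{2a}{a^2-1}.
\]
For $h\ge0$ we have $\ell_h=0$. For $h=-d<0$ we have $\ell_h=\infty$ on $[1-d,1)$, while
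\[
\int_{[0,1-d)}\ell_h\,d\nu\le d^{a+1}\int_1^\infty z^a\log^+\Big\{\frac14\Big(\frac z{z-1}\Big)^a\Big\}dz=O(d^{a+1}).
\]
Therefore (T) holds if and only if $a>2$.

Put $Y_n=\sqrt n(1-\max_iX_i)$. Then $\Lambda_n(v)=\infty$ for $v<-Y_n$, and $\Lambda_n(v)=o_P(1)$ uniformly for bounded $v\ge-Y_n$. So $M_n(z)=\frac B2(-Y_n-z)_+^2+o_P(1)$. Also $P(Y_n>y)=(1-y^an^{-a/2})^n$. Theorem \ref{limits} gives
\[
\sqrt n(\hth-1)\dto\begin{cases}Z,&a>2,\\ \max(Z,-Y),&a=2,\\ \max(Z,0),&1<a<2,\end{cases}
\]
where $Z\sim N(0,A/B^2)$, and $Y$ is independent of $Z$ with $P(Y>y)=e^{-y^2}$ for $y\ge0$. Thus finiteness of $A$ and $B$ does not imply \eqref{normal}. The value $a=2$ is also the point at which maximum likelihood becomes nonregular \citep{Smith}. The uniform case $a=1$ has $B=\infty$ and is not covered.
\end{example}

\begin{example}
Consider the Pareto model $\log\bar F_\theta(x)=-\alpha\log^+(x/\beta)$, with $\theta=(\alpha,\beta)$, $\alpha>1$ and $\beta>0$. \cite{MA} give the limit law for $\alpha>2$. We treat $1<\alpha\le2$.

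Condition (C0) holds because weak convergence of Pareto laws to $F$ implies convergence of the parameters. The function $\log S_\theta(t)$ is differentiable at $\theta_0$ for $t\ne\beta$, and $|\log(S_{\theta_0+h}/S)|\le C|h|(1+\log^+t)$. Dominated convergence gives (C1) with $\eta(t)=(-\log(t/\beta),\alpha/\beta)^TI(t>\beta)$. Fix $0<\delta<\alpha-1$. For small $h$ and $t\ge2\beta$ we have $|e_h|\le C|h|^2t^\delta$, which gives (C2). Since $\ell_h\le|\log(S_{\theta_0+h}/S)|^3$, we have $b(h,0)=O(|h|^3)$, and (T) holds at every rate.

With $Y=X/\beta$, up to a constant $\xi(X)=(-\beta(Y\log Y-Y),\ \alpha Y)^T$, and
\[
B=\begin{bmatrix}2\beta(\alpha-1)^{-3}&-\alpha(\alpha-1)^{-2}\\-\alpha(\alpha-1)^{-2}&\alpha^2\beta^{-1}(\alpha-1)^{-1}\end{bmatrix}.
\]
For $\alpha<2$, take $\tau_n=\alpha^{-1}n^{1/\alpha-1}\log n$, so that $P(Y\log Y>n\tau_n)=1/n$. Let $V_\alpha$ be the mean zero stable variable with L\'evy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. For $\alpha=2$, the second moment of $Y\log Y$ truncated at $x$ is asymptotic to $\frac23\log^3x$. In this case take $\tau_n=\{\log^3n/(12n)\}^{1/2}$ and $V_2\sim N(0,1)$. By the classical limit theorems for sums, the centered sample mean of $Y\log Y$, divided by $\tau_n$, converges to $V_\alpha$, while that of $Y$ is $o_P(\tau_n)$. Theorem \ref{lin} yields
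\[
\frac1{\tau_n}\begin{pmatrix}\widehat\alpha-\alpha\\ \widehat\beta-\beta\end{pmatrix}\dto-V_\alpha\begin{pmatrix}(\alpha-1)^3\\ \beta(\alpha-1)^2/\alpha\end{pmatrix}.
\]
\end{example}

\subsection{Sharpness of the smoothness condition}

Let $\mu$ be Lebesgue measure. When $F$ has bounded support, (C2) can be omitted. We show that for every other continuous $F$, the zero in (C2) cannot be replaced by any positive number.

\begin{theorem}\label{sharp}
Let $F$ be continuous with finite mean and unbounded support, and let $c>0$. There is a model $\{F_h:|h|\le1/2\}$ of continuous distributions, with $F_0=F$, which at $\theta_0=0$ satisfies (C0), (C1), (T), $A<\infty$ and $\Gamma\le c$, but in which $\sqrt n\,\hth$ does not converge to a continuous distribution for any $MCKLE$.
\end{theorem}

\begin{proof}
We start with a smooth model. Take a compactly supported $f$ with $|f|\le1$, $Ef(X)=0$ and $Ef^2(X)>0$, and put $dF_h^0=(1+hf)dF$. Then $S_h^0=(1+h\eta)S$, where $\eta(t)=E[f(X)\mid X\in C_t]$ is bounded by one and compactly supported. This model satisfies (C0)--(C2), with $\ell_h=0$ and $A<\infty$. We shall alter it on short intervals of parameters so that it can fit the sampling noise.

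\emph{Step 1: the size of the noise.} If $N$ is binomial with parameters $n$ and $0<s\le1/2$, then
\begin{equation}\label{binom}
P\Big\{\frac{(N-ns)^2}{ns}\ge\frac14\min(1,ns)\Big\}\ge\frac1{20}.
\end{equation}
For $ns\le1$ this follows from $P(N=0)\ge e^{-2}$. For $ns>1$, the variance $v$ is at least $ns/2$ and the fourth central moment is at most $3v^2+v\le5v^2$, so the Paley-Zygmund inequality applies.

Let $J_n$ be the integral of $\min(1,nS(t))$ over those $t$ with $0<S(t)\le1/2$ for which the event in \eqref{binom} occurs with $N=nS_n(t)$. Then $J_n\le m(n)$ and $n\chi_n^2\ge J_n/4$. Since $m(n)\to\infty$, we have $EJ_n\ge m(n)/40$ for large $n$, and so $P(J_n\ge m(n)/80)\ge1/80$. By Lemma \ref{emp} there is $K$ such that, for large $n$, the event
\[
\Omega_n=\{\overline W_n\le K,\ \ m(n)/320\le n\chi_n^2\le Km(n)\}
\]
has probability at least $1/100$.

For a distribution $Q$, write $W_Q(t)=Q(C_t)/S(t)$. Consider the continuous $Q$ which satisfy
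\begin{equation}\label{class}
Q(C_t)\le KS(t)\text{ for all }t,\qquad n\|W_Q-1\|_\nu^2\le2Km(n).
\end{equation}
On $\Omega_n$, $W_n$ is an $L^2(\nu)$ limit of such $W_Q$: spread each observation uniformly between $(1-\delta)X_i$ and $X_i$, and let $\delta\to0$. By separability there is a finite nonrandom family $\mathcal Q_n$ of such distributions with the following property. With probability at least $1/200$, $\Omega_n$ occurs and some $Q\in\mathcal Q_n$ has $\|W_Q-W_n\|_\nu\le\chi_n/2$. For this $Q$,
\begin{equation}\label{gain}
n\int(W_n-1)(W_Q-1)\,d\nu\ge n\chi_n^2/2\ge m(n)/640 .
\end{equation}

\emph{Step 2: the model.} Let $Z\sim N(0,A/B^2)$. Choose $R>1$ with $P(1/R\le|Z|\le R)>399/400$, and $a>0$ with $R^4a^2K/2\le c$. Choose a finite set $\mathcal U\subset\{1/R<|u|<R\}$ such that
\[
\min_{u\in\mathcal U}\tfrac12B(u-z)^2\le a/1280\qquad\text{whenever }1/R\le|z|\le R .
\]
Take integers $n_j$ with $n_1$ large, $n_{j+1}/n_j>R^4$ and $n_{j+1}/n_j\to\infty$. To the triples $(j,u,Q)$, with $u\in\mathcal U$ and $Q\in\mathcal Q_{n_j}$, assign disjoint open intervals on which $|\sqrt{n_j}h-u|<1/j$ and $1/R<\sqrt{n_j}|h|<R$. On the interval of $(j,u,Q)$ set
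\[
F_h=(1-\kappa(h))F_h^0+\kappa(h)Q .
\]
Here $\kappa\ge0$ is smooth, is compactly supported in the interval, and has its maximum $a/m(n_j)$ at the center. For all other $h$ set $F_h=F_h^0$.

On such an interval, write $n=n_j$ and $m=m(n_j)$. Then $S_h/S=1+y$ with $y=(1-\kappa)h\eta+\kappa(W_Q-1)$. By \eqref{class}, $\sup|y|=O(n^{-1/2}+m^{-1})=o(m^{-1/2})$ and $\|y\|_\nu=O(n^{-1/2})$. Since $2r_h=y+O(y^2)$,
\begin{equation}\label{rem}
\|2e_h-\kappa(h)(W_Q-1)\|_\nu=o\big((nm)^{-1/2}\big)
\end{equation}
uniformly as $j\to\infty$. Hence $\|e_h\|_\nu^2\le\{a^2K/2+o(1)\}/(nm)$. So (C1) holds with the same $\eta$, $A$ and $B$. As $|h|^{-2}m(|h|^{-2})\le R^4nm$, we also get $\Gamma\le c$. For $n_1$ large, the same bounds give (C0) and $\ell_h=0$, and so (T).

\emph{Step 3: the estimator.} Let $n=n_j$. With probability at least $1/400-o(1)$, the event of Step 1 occurs and $1/R\le|Z_n|\le R$. On this event, take $Q$ as in \eqref{gain}, take $u\in\mathcal U$ nearest to $Z_n$, and let $h$ be the center of the interval of $(j,u,Q)$. By \eqref{gain} and \eqref{rem}, $2n\int(W_n-1)e_hd\nu\ge a/640-o(1)$. The expansion \eqref{expansion}, which needs only (C1), gives
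\[
n\{g_n(h)-g_n(0)\}\le-\tfrac12BZ_n^2-a/1280+o_P(1).
\]
On the other hand, \eqref{Dn} for the smooth model shows that the infimum of $n\{g_n-g_n(0)\}$ over the unaltered parameters is at least $-\frac12BZ_n^2-o_P(1)$. So $\widehat\theta_{n_j}$ lies in an altered interval with probability at least $1/400-o(1)$. After multiplication by $\sqrt{n_j}$, the altered intervals accumulate only at $\mathcal U\cup\{0,\pm\infty\}$ as $j\to\infty$. Any limit law on $\R$ therefore gives mass at least $1/400$ to the finite set $\mathcal U\cup\{0\}$.
\end{proof}

\subsection{Asymptotic confidence regions and tests}

For a scalar parameter, \cite{MA} based an interval and a test on $D_n$. For smooth scoring rules and vector parameters, statistics of this kind are known to have weighted chi-square limits \citep{DMV}. Our results show what remains true without such smoothness.

Suppose that (C0)--(C2) hold and $A$ is finite at every $\theta\in\Theta$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $B^{-1}A$ at $\theta$. Let $c_\alpha(\theta)$ be the $(1-\alpha)$-quantile of $\sum_i\lambda_iN_i^2$, where the $N_i$ are independent standard normal variables. Define
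\[
\mathcal R_{n,\alpha}=\big\{\theta:\ 2n[g_n(\theta)-g_n(\hth)]\le c_\alpha(\theta)\big\}.
\]

\begin{corollary}
For every $\theta_0$ and $\alpha\in(0,1)$, $\liminf_nP_{\theta_0}(\theta_0\in\mathcal R_{n,\alpha})\ge1-\alpha$. The coverage probability tends to $1-\alpha$ for all $\alpha\in(0,1)$ if and only if (T) holds at $\theta_0$.
\end{corollary}

\begin{proof}
The variable $Z^TBZ$ has the law of $\sum_i\lambda_iN_i^2$, whose distribution function is continuous and strictly increasing on $[0,\infty)$. By \eqref{Dn}, $D_n\le\|Z_n\|^2+o_P(1)$, which gives the first claim. The second is the equivalence of (a) and (d) in Theorem \ref{main}.
\end{proof}

Thus the test which rejects $H_0:\theta=\theta_0$ when $\theta_0\notin\mathcal R_{n,\alpha}$ has asymptotic level at most $\alpha$, even when the $MCKLE$ is not asymptotically normal.

\end{document}
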